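# Soft Actor Critic Is Polynomial with a Slow Optimistic Critic and Exponential with an Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that tabular soft actor critic, with a softmax policy, plain gradient steps and no density ratio, finds an $\varepsilon$-optimal policy of the unregularized problem from polynomially many samples. Existing guarantees for this actor depend on the smallest action probability, which is either left uncontrolled or bounded by a quantity exponentially small in $1/\varepsilon$. We control it through the critic. If the critic starts optimistic, moves slowly, and updates each action in proportion to its probability under the target policy, then every action keeps an inverse polynomial probability, whatever the state distribution. Under state coverage, the last iterate is then $\varepsilon$-optimal after $\tilde{\mathcal O}(\varepsilon^{-2})$ off-policy samples. Without any coverage or ergodicity, a random iterate is $\varepsilon$-optimal in expectation after $\tilde{\mathcal O}(\varepsilon^{-4})$ on-policy samples. Both bounds are polynomial in all other parameters. The error of the critic is essential: given the true soft value function instead, the same actor needs exponentially many steps on a rapidly mixing three-state problem, for all constant learning rates and regularization weights whose product is at most one.

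## 1. Introduction

Soft actor critic (Haarnoja et al., 2018) learns an entropy-regularized value function and improves a parameterized policy by gradient steps. It uses the states it happens to observe and does not correct their distribution. Zhang, Tachet des Combes, and Laroche (2022) analyze a tabular softmax version under this state distribution mismatch and prove convergence to stationary points. Their optimality bound is partial, because it contains the factor $(\min_{s,a}\pi_t(a|s))^{-2}$. They leave the behavior of this minimum open.

The same obstacle appears throughout the theory of softmax policies with entropy. With exact gradients, Agarwal et al. (2021) obtain a polynomial rate from a log barrier and ask whether entropy can do the same. Li et al. (2023) prove an exponential lower bound without regularization and raise the question again. For entropy weight $\lambda$, the optimal regularized policy has probabilities of order $e^{-1/\lambda}$, and accuracy $\varepsilon$ calls for $\lambda\lesssim\varepsilon$. The recent explicit bounds of Labbi et al. (2026a,b) are accordingly exponential in $1/\lambda$.

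These works treat the true value function as the ideal input to the actor. We show that a suitably inaccurate critic is a much better input. A value that starts too high falls only when its action is updated. If an action is updated in proportion to its probability, its value almost stops falling once that probability is small. The critic therefore never learns how bad a bad action is, and the policy never enters the region where softmax gradients are exponentially small.

We turn this into an inverse polynomial lower bound on all action probabilities, valid for an arbitrary sequence of states (Section 3). The bound yields polynomial sample complexity with and without state coverage (Section 4). The algorithm uses no projection, preconditioning, exploration bonus or inner loop. In the on-policy case, its update equations are exactly those of Zhang et al. (2022, Algorithm 2), with a particular initialization and different learning rates.

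We then study accurate critics (Section 5). The asymptotic optimality that Zhang et al. (2022) expected in their fast critic regime does hold. With constant rates, however, an exact critic can be exponentially slower than the learned one.

## 2. Background

We consider a Markov decision process (MDP) with $n$ states, $K\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition kernel $p$, and discount factor $\gamma\in[0,1)$. We write $H\doteq1/(1-\gamma)$ and $(Pv)(s,a)\doteq\sum_{s'}p(s'|s,a)v(s')$. The unregularized value function of a policy $\pi$ is $v_\pi$, and the optimal value functions are $v_*$ and $q_*$. For an initial distribution $p_0$, let $J(\pi;p_0)\doteq\sum_sp_0(s)v_\pi(s)$. The oscillation of a vector is $\operatorname{osc}(z)\doteq\max_az_a-\min_az_a$.

For an entropy weight $\lambda\ge0$, the soft value functions of $\pi$ solve

$$\tilde q_{\pi,\lambda}=r+\gamma P\tilde v_{\pi,\lambda},\qquad \tilde v_{\pi,\lambda}(s)=\sum_a\pi(a|s)\big(\tilde q_{\pi,\lambda}(s,a)-\lambda\log\pi(a|s)\big).$$

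Soft actor critic maintains a table $q_t$ and a policy $\pi_t(a|s)\propto\exp\theta_t(s,a)$. Its estimate of the soft state value is

$$v_t(s)\doteq\sum_a\pi_t(a|s)\big(q_t(s,a)-\lambda\log\pi_t(a|s)\big).\tag{1}$$

At the current state $S_t$, the actor takes a gradient step on (1) with $q_t$ held fixed. For every action $a$,

$$\theta_{t+1}(S_t,a)=\theta_t(S_t,a)+\beta\,\pi_t(a|S_t)\big(q_t(S_t,a)-\lambda\log\pi_t(a|S_t)-v_t(S_t)\big).\tag{2}$$

This update preserves $\sum_a\theta_t(s,a)$. For $\lambda>0$, the analysis also uses

$$V_t(s)\doteq\lambda\log\sum_ae^{q_t(s,a)/\lambda},\qquad b_t(a|s)\doteq e^{(q_t(s,a)-V_t(s))/\lambda},\qquad h_t\doteq r+\gamma Pv_t.$$

Here $b_t$ is the Boltzmann policy of the critic and $h_t$ is the expected target of the critic. Since $V_t-v_t=\lambda\,\mathrm{KL}(\pi_t\|b_t)$, update (2) is a gradient step of size $\beta\lambda$ on the usual actor loss $\mathrm{KL}(\pi_t\|b_t)$.

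## 3. Action Probabilities under a Slow Optimistic Critic

**Algorithm 1** (Soft actor critic with a slow optimistic critic). Set $\theta_0\equiv0$ and $q_0\equiv2H$. For $t=0,1,\dots$:

1. Draw $A_t\sim\mu_t(\cdot|S_t)$ and observe $S_t'\sim p(\cdot|S_t,A_t)$.
2. Set $\delta_t=r(S_t,A_t)+\gamma v_t(S_t')-q_t(S_t,A_t)$ and $\rho_t=\pi_t(A_t|S_t)/\mu_t(A_t|S_t)$.
3. Set $q_{t+1}(S_t,A_t)=q_t(S_t,A_t)+\alpha\rho_t\delta_t$.
4. Update $\theta_t(S_t,\cdot)$ by (2). Leave all other entries of $q_t$ and $\theta_t$ unchanged.

On a single trajectory, $S_{t+1}=S_t'$. We also allow $S_{t+1}$ and the behavior policy $\mu_{t+1}$ to depend on the past in any other way. Let $\mathcal F_t$ denote the history just before $A_t$ is drawn.

The ratio $\rho_t$ concerns only actions and equals one on-policy. An action value critic does not need it for consistency. We include it so that action $a$ is updated at a rate proportional to $\pi_t(a|s)$.

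**Assumption 3.1** (Bounded action ratio). There is $\bar\rho\ge1$ such that $\pi_t(a|s)\le\bar\rho\,\mu_t(a|s)$ for all $t,s,a$.

This holds with $\bar\rho=1$ on-policy and with $\bar\rho=K$ for uniform behavior.

The following heuristic explains the algorithm and is not used in the proofs. Fix a state, suppose $\pi=b$, and ignore noise. The mean change per visit satisfies

$$\frac{d}{dt}\frac1{\pi(a)}=\frac\alpha\lambda\Big(q(a)-h(a)-\frac1{\pi(a)}\sum_{a'}\pi(a')^2\big(q(a')-h(a')\big)\Big).$$

An optimistic critic has $q\ge h$, so $1/\pi(a)$ grows at most linearly. The right side vanishes when $\pi(a)\propto1/(q(a)-h(a))\approx1/(V-h(a))$, which is the form of a greedy policy regularized by a log barrier. The lag of the critic thus supplies the barrier that entropy lacks.

In the actual algorithm these properties depend on one another. The actor tracks $b_t$ only if its probabilities are large enough, and the critic stays optimistic only if the actor tracks $b_t$. The next theorem establishes them together.

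**Theorem 1** (Lower bound on the action probabilities). *Let Assumption 3.1 hold. Fix $T\ge1$, $\xi\in(0,1)$ and $\eta\in(0,\frac1{3H}]$, and define*

$$\iota\doteq\log\frac{8nK(T+1)^2}{\xi},\qquad \pi_{\min}\doteq\frac1{48K+192H\alpha T/\lambda},\qquad L\doteq1+\log\frac1{\pi_{\min}}.$$

*Suppose $0<\lambda\le\min\{\frac12,\frac1{\log K}\}$ and*

$$\beta\lambda\le1,\qquad 8H^2\bar\rho^2\alpha\iota\le\lambda^2\eta^2,\qquad 2H\bar\rho\alpha\le\beta\lambda^2\eta\,\pi_{\min}.\tag{3}$$

*With probability at least $1-\xi$, the following hold for all $t\le T$ and all $s,a$:*

- *(i) (Tracking) $\omega_t(s)\doteq\operatorname{osc}\big(q_t(s,\cdot)/\lambda-\theta_t(s,\cdot)\big)\le\eta$.*
- *(ii) (Near monotonicity) $q_t\le q_u+\lambda$ for all $u\le t$, and $h_t\le q_t+\lambda$.*
- *(iii) (Optimism) $v_t\ge v_*-\lambda$.*
- *(iv) (Lower bound) $\pi_t(a|s)\ge\pi_{\min}$, and $V_t(s)-\lambda L\le q_t(s,a)\le V_t(s)$.*

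Section A contains the proof. The bound in (iv) depends on $T$ only through $\alpha T$, the total learning time of the critic. We can therefore choose $\alpha T$ first and then satisfy (3) with a polynomially small $\alpha$.

Part (iv) also shows how inaccurate the critic is. All estimates at a state stay within $\lambda L$ of one another, even when the true action values differ by a constant.

## 4. Polynomial Sample Complexity

In this section, $\kappa\in(0,1]$ is the step size on the actor loss, so that $\beta=\kappa/\lambda$. The choice $\kappa=1$ gives the best bounds. Taking $\kappa$ of order $\lambda$ gives a bounded $\beta$ at a polynomial cost. We write $C_0$ for a sufficiently large absolute constant. We have not optimized the exponents of parameters other than $\varepsilon$ in Theorem 2, or any exponent in Theorem 3.

### 4.1 Optimality with State Coverage

**Assumption 4.1** (State coverage). There is an integer $m$ such that $\Pr\big(s\in\{S_t,\dots,S_{t+m-1}\}\mid\mathcal F_t\big)\ge\frac12$ for all $t$ and $s$.

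Zhang et al. (2022, Assumption 4.4) require ergodic behavior policies with action probabilities bounded below. That condition implies Assumptions 3.1 and 4.1. We need no continuity of $\mu_t$ in $\theta_t$.

**Theorem 2** (Optimality of the last iterate). *Let Assumptions 3.1 and 4.1 hold, let $\varepsilon,\xi\in(0,1)$, and put $\ell\doteq C_0\log\frac{nKHm\bar\rho}{\kappa\varepsilon\xi}$. Run Algorithm 1 with*

$$\lambda=\frac{\varepsilon}{K^2H^3\ell^3},\qquad \beta=\frac\kappa\lambda,\qquad \alpha=\frac{\kappa\varepsilon^2}{m\bar\rho^2K^6H^{10}\ell^{12}}$$

*for*

$$T=\Big\lceil\frac{mKH\ell^3}{\alpha}\Big\rceil=\tilde{\mathcal O}\Big(\frac{m^2\bar\rho^2K^7H^{11}}{\kappa\,\varepsilon^2}\Big)$$

*steps. With probability at least $1-\xi$, we have $\|v_*-v_{\pi_t}\|_\infty\le\varepsilon$ for every $t\in[T/2,T]$.*

Section B.1 contains the proof. The bound involves no action gap, no uniqueness of the optimal policy, and no unknown property of the iterates. No algorithm can improve the exponent of $\varepsilon$, even with a generative model (Azar et al., 2013).

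Because $q_t$ need not be close to $q_*$, we cannot deduce the quality of the policy from the accuracy of the critic. We first show that the average of $q_t(s,\cdot)$ over actions approaches $v_*(s)$. The critic then has little room left to move, so bad actions must be rare on average. A maximum principle converts this average statement into one about each iterate.

### 4.2 Optimality without State Coverage

We now take $\mu_t=\pi_t$ and make no assumption on the MDP. Time is divided into episodes of length $\tau$. Within an episode, $S_{t+1}=S_t'$. The first state of each episode is arbitrary, so the setting includes both resets to $p_0$ and a single unbroken trajectory.

**Theorem 3** (Optimality in every MDP). *Let $\varepsilon\in(0,1)$, $\ell\doteq C_0\log\frac{nKH}{\kappa\varepsilon}$ and $\tau\doteq\lceil H\ell\rceil$. Run Algorithm 1 on-policy with*

$$\lambda=\frac{\varepsilon}{H\ell^3},\qquad\beta=\frac\kappa\lambda,\qquad\alpha=\frac{\kappa\varepsilon^3}{nKH^7\ell^{12}}.$$

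*Let $T=\tilde{\mathcal O}\big(n^2K^2H^9/(\kappa\varepsilon^4)\big)$ be the least multiple of $\tau$ with $\alpha T\ge nKH^2\ell^2/\varepsilon$. If $k$ is drawn uniformly from $\{0,\tau,\dots,T-\tau\}$, then*

$$\mathbb E\big[v_*(S_k)-v_{\pi_k}(S_k)\big]\le\varepsilon.$$

*In particular, if each episode starts from a fresh draw of $p_0$, then $\mathbb E[J(\pi_k;p_0)]\ge\max_\pi J(\pi;p_0)-\varepsilon$.*

Section B.2 contains the proof. The distribution $p_0$ may be a point mass, and no distribution mismatch coefficient appears.

## 5. Soft Actor Critic with an Accurate Critic

Zhang et al. (2022) use $\rho_t\equiv1$ in the critic and rates $\alpha_t,\beta_t,\lambda_t$ proportional to $(t+t_0)^{-\epsilon_\alpha}$, $(t+t_0)^{-\epsilon_\beta}$, $(t+t_0)^{-\epsilon_\lambda}$. Here $\frac12<\epsilon_\alpha<\epsilon_\beta\le1$ and $\epsilon_\lambda>0$. Under their Assumptions 4.1, 4.3 and 4.4, and for large $t_0$, they prove that $q_t$ is bounded and that

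$$\mathbb E\|q_t-\tilde q_{\pi_t,\lambda_t}\|_\infty^2=\mathcal O(t^{-\epsilon_q})\quad\text{for every }0<\epsilon_q<\min\{2(\epsilon_\beta-\epsilon_\alpha),\epsilon_\alpha\}.\tag{4}$$

This suffices for optimality in the limit.

**Proposition 4** (Asymptotic optimality with a fast critic). *In this setting, suppose $1-\epsilon_\beta<\min\{2(\epsilon_\beta-\epsilon_\alpha),\epsilon_\alpha\}$. For every $\epsilon_\lambda>0$ and every initialization, $v_{\pi_t}\to v_*$ almost surely.*

Section C.1 contains the proof, which gives no rate. To compare rates, we consider the *exact critic algorithm*. It is Algorithm 1 with $q_t$ replaced by $\tilde q_{\pi_t,\lambda}$ at every step.

**Theorem 5** (Exponential lower bound with an exact critic). *For every sufficiently large $K$, there is an MDP with three states, $K$ actions, $\gamma=\frac12$, all transition probabilities at least $\frac16$, and a fixed initial state, with the following property. Take any behavior policies and any constants $\beta>0$, $\lambda\ge0$ with $\beta\lambda\le1$. With probability at least $1-e^{-K/20}$, the exact critic algorithm on a single trajectory satisfies*

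$$\min_s\big(v_*(s)-v_{\pi_t}(s)\big)>K^{-28}\qquad\text{for all }t\le e^{K/8}.$$

Section C.2 contains the proof. This MDP satisfies Assumption 4.1 with $m=5$. By Theorem 2, on-policy Algorithm 1 reaches accuracy $K^{-28}$ on it in $K^{\mathcal O(1)}$ steps. Keeping the same actor, $\beta$ and $\lambda$, and substituting the true soft value function, raises the cost to at least $e^{K/8}$. Every state is visited frequently, so the failure is one of optimization.

Theorem 5 does not cover time-varying rates. Without coverage, a standard chain (cf. Kakade and Langford, 2002) defeats those too. Take two actions and start each episode at state $1$. At each state $i<N$, one action moves to $i+1$ and the other to an absorbing state. All rewards are $\frac12$, except at the absorbing state $N$, whose actions pay $0$ and $1$. Under the uniform policy, all soft advantages outside state $N$ vanish. For any schedules, the exact critic algorithm therefore makes no update until it reaches $N$, which has probability at most $2^{1-N}$ per episode. Until then its suboptimality is $\gamma^{N-1}H/2$.

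## 6. Related Work

The closest work is Zhang et al. (2022), from which we take the algorithm and the question. Laroche and Tachet des Combes (2021) study exact unregularized updates under state distribution mismatch. Mei et al. (2020) prove linear convergence of exact entropy-regularized policy gradient, with a constant that depends on the smallest action probability.

Labbi et al. (2026a) give explicit stochastic rates. These are exponential for softmax with entropy and become polynomial after changing both the parameterization and the regularizer. Labbi et al. (2026b) analyze entropy-regularized actor critic for the regularized objective. They keep the critic accurate with an inner loop and project action probabilities above a threshold exponentially small in $1/\lambda$. Theorem 1 gives an inverse polynomial threshold without projection.

Rates of order $\varepsilon^{-2}$ are known for other actors. Hamza and Chen (2026) treat single-loop off-policy methods that update the policy directly in policy space. Kumar et al. (2026) use softmax gradients with momentum and rely on a gradient domination constant. Our contribution concerns update (2), for which we know of no published bound polynomial in all parameters.

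Several ingredients have a long history. Bhatnagar et al. (2023) show that a fast actor with a slow critic emulates value iteration. Optimistic initialization is studied by Even-Dar and Mansour (2001). Charging suboptimal steps to the total decrease of optimistic values, as in Theorem 3, follows Strehl et al. (2006). Methods with exploration bonuses achieve much better exponents (Jin et al., 2018). Chung et al. (2021) observe that an optimistic baseline discourages premature commitment, and probabilities inversely proportional to gaps go back to Abe and Long (1999). What we add is that optimism keeps a softmax gradient actor polynomially well conditioned.

The lower bound uses a delayed reward to mislead an upstream state, an idea from Li et al. (2023). Their bound is for unregularized policy gradient on a long chain. Ours has three sampled states and allows entropy and large learning rates.

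## 7. Conclusion

Soft actor critic with a softmax policy has polynomial sample complexity under state distribution mismatch when its critic is slow, optimistic, and weighted by the target policy. With constant rates, an exact critic loses this property. Our results are tabular, their polynomials are large, and the rates are tuned to a target accuracy. Sharper exponents, an anytime version, and function approximation remain open.

## A. Proofs of Section 3

### A.1 Preliminaries

Write $\bar\alpha\doteq\bar\rho\alpha$. The second condition in (3) gives $\bar\alpha\le1$ and $4H\bar\alpha\iota\le\lambda$.

If $0\le q_t\le2H$, then $0\le v_t\le2H+1$, so $0\le r+\gamma v_t(s')\le2+2\gamma H=2H$. By induction,

$$0\le q_t\le2H,\qquad0\le h_t\le2H,\qquad|\delta_t|\le2H.\tag{5}$$

Fix a state and put $z=q_t/\lambda-\theta_t$. Since $\log b_t(a)-\log\pi_t(a)=z_a-\log\sum_{a'}\pi_t(a')e^{z_{a'}}$, we have

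$$|\log\pi_t-\log b_t|\le\omega_t,\qquad V_t-\lambda\omega_t\le v_t\le V_t.\tag{6}$$

Let $\bar z=\sum_a\pi_t(a)z_a$. The actor step replaces $z_a$ by $\bar z+(1-\beta\lambda\pi_t(a))(z_a-\bar z)$, and $\bar z$ lies between the extreme entries of $z$. The critic step changes one entry by at most $2H\bar\alpha/\lambda$. Hence

$$\omega_{t+1}(S_t)\le\big(1-\beta\lambda\min_a\pi_t(a|S_t)\big)\,\omega_t(S_t)+2H\bar\alpha/\lambda.\tag{7}$$

At the other states, $\omega_t$ does not change.

Next we define the noise terms. Let $\alpha_t(s,a)\doteq\alpha\rho_t\mathbb I\{(S_t,A_t)=(s,a)\}$ and $M_t\doteq\gamma v_t(S_t')-\gamma(Pv_t)(S_t,A_t)$. For each pair $(s,a)$, set

$$W_0=0,\qquad W_{t+1}=(1-\alpha_t)W_t+\alpha_tM_t.$$

Then $Q_t\doteq q_t-W_t$ satisfies

$$Q_0=2H,\qquad Q_{t+1}=(1-\alpha_t)Q_t+\alpha_th_t.\tag{8}$$

At a visit to $s$, define the martingale difference $N_t(s,a)$ by

$$q_{t+1}(s,a)-q_t(s,a)=\alpha\pi_t(a|s)\big(h_t(s,a)-q_t(s,a)\big)+N_t(s,a).\tag{9}$$

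Finally, let $\bar W_0(s)=0$. At visits to $s$, and only then, update $\bar W_{t+1}(s)=(1-\frac\alpha K)\bar W_t(s)+\frac1K\sum_aN_t(s,a)$.

**Lemma 6** (Concentration). *Let $\varphi\doteq24\pi_{\min}$. Under the conditions of Theorem 1, with probability at least $1-\xi$, the following hold up to time $T$ for all $s,a$:*

- *(a) $|W_t(s,a)|\le\lambda\eta$.*
- *(b) $\sum_{t<T}\alpha_t(s,a)\,\mathbb I\{\pi_t(a|s)\le\varphi\}\le\lambda/(2H)$.*
- *(c) $|\sum N_t(s,a)|\le\lambda\eta$ over any run of at most $1/\alpha$ consecutive visits to $s$.*
- *(d) $|\bar W_t(s)|\le\lambda\eta$.*
- *(e) If Assumption 4.1 holds, every $m\lceil2\iota\rceil$ consecutive steps contain a visit to $s$.*

**Proof.** (a) Given $\mathcal F_t$ and $A_t$, the variable $M_t$ is centered and lies in an interval of length $2H$. For real $x$, Hoeffding's lemma and convexity give

$$\mathbb E[e^{xW_{t+1}}\mid\mathcal F_t,A_t]\le e^{(1-\alpha_t)xW_t+\alpha_t\bar\alpha x^2H^2/2}\le e^{xW_t}+e^{\bar\alpha x^2H^2/2}.$$

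Thus $\mathbb Ee^{xW_t}\le(t+1)e^{\bar\alpha x^2H^2/2}$. It follows that $|W_t|\le H\sqrt{2\bar\alpha\iota}\le\lambda\eta$, except with probability $2(t+1)e^{-\iota}$.

(b) Divided by $\bar\alpha$, each summand lies in $[0,1]$ and has conditional mean at most $\alpha\varphi/\bar\alpha$. Use $e^x\le1+2x$ on $[0,1]$ and Markov's inequality. The sum is at most $2\alpha\varphi T+\bar\alpha\iota$, except with probability $e^{-\iota}$. Each of these two terms is at most $\lambda/(4H)$.

(c), (d) Index the martingale differences by the visits to $s$, setting them to zero after the last visit before $T$. Each lies conditionally in an interval of length $4H\bar\alpha$. The weights in $\bar W$ are then deterministic, and their squares sum to at most $K/\alpha$. The Azuma–Hoeffding inequality bounds each quantity by $H\bar\rho\sqrt{8\alpha\iota}\le\lambda\eta$, except with probability $2e^{-\iota}$.

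(e) A given window misses $s$ with probability at most $2^{-2\iota}\le e^{-\iota}$.

The failure probabilities sum to at most $8nK(T+1)^2e^{-\iota}=\xi$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 6. We have $\omega_0=0$. Suppose (i) holds at all times up to $t$. We prove (ii)–(iv) at time $t$, and then (i) at time $t+1$.

*Near monotonicity.* Let $R\ge0$ be the maximum of $q_k(s,a)-q_u(s,a)$ over $u\le k\le t$ and all pairs. For $j\le k\le t$, (6) gives

$$v_k\le V_k\le V_j+R\le v_j+R+\lambda\eta.$$

Hence $h_k\le h_j+\gamma(R+\lambda\eta)$. Also $h_k\le Q_0$. By (8), each entry of $Q_u$ is a convex combination of the corresponding entries of $Q_0$ and of the $h_j$ with $j<u$. Therefore

$$h_k\le Q_u+\gamma(R+\lambda\eta)\qquad(u\le k\le t).\tag{10}$$

Likewise, $Q_k$ is entrywise a convex combination of $Q_u$ and the $h_j$ with $u\le j<k$. So $Q_k\le Q_u+\gamma(R+\lambda\eta)$. Lemma 6(a) now gives $R\le\gamma R+3\lambda\eta$, that is, $R\le3H\lambda\eta\le\lambda$. Taking $u=k=t$ in (10) gives $h_t\le q_t+\gamma R+2\lambda\eta\le q_t+\lambda$.

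*Optimism.* Let $U$ be the maximum of $(v_*(s)-v_k(s))^+$ over $k\le t$ and $s$. Then $h_k\ge q_*-\gamma U$. Since $Q_0\ge q_*$, (8) gives $q_k\ge q_*-\gamma U-\lambda\eta$. By (6),

$$v_k\ge\max_aq_k(\cdot,a)-\lambda\eta\ge v_*-\gamma U-2\lambda\eta.$$

Thus $U\le2H\lambda\eta\le\lambda$.

*Lower bound.* Fix $(s,a)$ and let $u\le t$ be the last time with $\pi_u(a|s)>\varphi$. Such a time exists because $\pi_0(a|s)=1/K>\varphi$. Step $u$ lowers $q(s,a)$ by at most $2H\bar\alpha\le\lambda/2$. By (5) and Lemma 6(b), the later steps before $t$ lower it by at most $\lambda$ in total. By (ii), $V_t(s)\le V_u(s)+\lambda$. Hence $b_t(a|s)\ge e^{-5/2}b_u(a|s)$, and (6) gives

$$\pi_t(a|s)\ge e^{-5/2-2\eta}\varphi\ge\varphi/24=\pi_{\min}.$$

Moreover, $0\le V_t(s)-q_t(s,a)=-\lambda\log b_t(a|s)\le\lambda L$.

*Tracking.* By (7) and the last condition in (3),

$$\omega_{t+1}(S_t)\le(1-\beta\lambda\pi_{\min})\eta+2H\bar\alpha/\lambda\le\eta.$$

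This closes the induction. ∎

## B. Proofs of Section 4

In both theorems, $L$ and $\iota$ are $\mathcal O(\ell/C_0+\log\ell)$. For large $C_0$ we therefore have $L,\iota\le\ell$, and $\ell$ exceeds any given absolute constant. We also have $1/\pi_{\min}\le240H\alpha T/\lambda$. So (3) follows from

$$8H^2\bar\rho^2\alpha\ell\le\lambda^2\eta^2,\qquad480H^2\bar\rho\,\alpha\,(\alpha T)\le\kappa\lambda^2\eta.\tag{11}$$

### B.1 Proof of Theorem 2

Take $\eta=1/(KH\ell^2)$. Substitution verifies (11). We work on the event of Lemma 6, on which the conclusions of Theorem 1 hold. Put $w\doteq6H\lambda L$.

*Step 1: the state values converge.* Let $D_t(s)\doteq\frac1K\sum_aq_t(s,a)-v_*(s)$. By Theorem 1(iv),

$$q_t(s,a)\ge v_*(s)+D_t(s)-\lambda L,\qquad v_t\le V_t\le v_*+D_t+\lambda L.$$

The second bound gives $h_t(s,a)\le v_*(s)+\gamma\max D_t+\lambda L$. Define $X_t\doteq D_t-\bar W_t-3H\lambda L$. Averaging (9) over actions and using Lemma 6(d), we obtain at each visit to $s$

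$$X_{t+1}(s)\le\Big(1-\frac\alpha K\Big)X_t(s)+\frac{\alpha\gamma}K\max X_t.$$

Thus $\max X_t^+$ is nonincreasing. Over any block in which every state is visited at least $K/\alpha$ times, it shrinks by the factor $\gamma+(1-\gamma)/e\le1-\frac1{2H}$. By Lemma 6(e), such blocks need only $\mathcal O(mK\ell/\alpha)$ steps.

Since $X_0\le2H$, we have $X_t\le\lambda$ after $\mathcal O(mKH\ell^2/\alpha)\le T/4$ steps. From then on $V_t\le v_*+w$. Together with Theorem 1(iii) and (iv), this gives

$$|q_t(s,a)-v_*(s)|\le w,\qquad|h_t(s,a)-q_*(s,a)|\le w\qquad(T/4\le t\le T).\tag{12}$$

*Step 2: bad actions are rare on average.* Fix $s$ and $t\in[T/2,T]$. Let $\Delta_a\doteq v_*(s)-q_*(s,a)\in[0,H]$ and $N\doteq\lceil\lambda/(\alpha w)\rceil$. Then $\lambda\le\alpha Nw\le2\lambda$ and $N\le1/\alpha$.

By Lemma 6(e), the last $N$ visits to $s$ before $t$ all occur after $T/4$. Relabel their times as $k=0,\dots,N-1$, let $k=N$ denote time $t$, and suppress $s$. Define

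$$d_k(a)\doteq\pi_k(a)\big(q_k(a)-h_k(a)\big),\qquad\hat q_k\doteq q_0-\alpha\sum_{j<k}d_j,$$

$$\hat\pi_k\doteq\operatorname{softmax}(\hat q_k/\lambda),\qquad F_k\doteq\max_a\hat\pi_k(a)\Delta_a.$$

Lemma 6(c) gives $\|\hat q_k-q_k\|_\infty\le\lambda\eta$, so $|\log\hat\pi_k-\log\pi_k|\le3\eta$. By (12), $|q_k(a)-h_k(a)-\Delta_a|\le2w$. Consequently,

$$|d_k(a)-\hat\pi_k(a)\Delta_a|\le E_k\doteq6\eta F_k+2w,\qquad\sum_ad_k(a)\ge\frac{F_k}2-2w.\tag{13}$$

By (12) again, $\alpha\sum_{k<N}\sum_ad_k(a)=\sum_a(\hat q_0(a)-\hat q_N(a))\le3Kw$. Therefore

$$\alpha\sum_{k<N}F_k\le6Kw+4\alpha Nw\le7Kw.\tag{14}$$

In particular, $\min_{k<N}F_k\le7Kw^2/\lambda$.

*Step 3: $F_k$ cannot grow quickly.* Jensen's inequality, applied to the softmax normalization, gives

$$\hat\pi_{k+1}(a)\le\hat\pi_k(a)\exp\Big(-\frac\alpha\lambda\Big(d_k(a)-\sum_{a'}\hat\pi_k(a')d_k(a')\Big)\Big).$$

Write $f=\hat\pi_k(a)\Delta_a$. By (13),

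$$\hat\pi_{k+1}(a)\Delta_a\le fe^{-\alpha f/\lambda}\,e^{\alpha(F_k+2E_k)/\lambda}.$$

The function $f\mapsto fe^{-\alpha f/\lambda}$ increases on $[0,\lambda/\alpha]$, and $f\le F_k\le H\le\lambda/\alpha$. Hence $F_{k+1}\le F_ke^{2\alpha E_k/\lambda}$. By (14),

$$\frac{2\alpha}\lambda\sum_{k<N}E_k\le\frac{84\eta Kw}\lambda+8\le9.$$

It follows that $F_N\le7e^9Kw^2/\lambda$, and so

$$\sum_a\pi_t(a|s)\big(v_*(s)-q_*(s,a)\big)\le2KF_N=\mathcal O(K^2H^2L^2\lambda).$$

This holds at every state. The performance difference identity gives $\|v_*-v_{\pi_t}\|_\infty=\mathcal O(K^2H^3L^2\lambda)=\mathcal O(\varepsilon/\ell)$, which is at most $\varepsilon$. ∎

### B.2 Proof of Theorem 3

Take $\bar\rho=1$, $\eta=1/(H\ell^2)$ and $\xi=\lambda/H$. Substitution verifies (11), as well as

$$2H\alpha\tau\le\lambda\eta,\qquad5\eta\tau\le1,\qquad4H^2\gamma^\tau\le\lambda.$$

Let $t$ be the first step of an episode, and let $\mathcal E_t\in\mathcal F_t$ be the event that the conclusions of Theorem 1 hold at time $t$. Then $\Pr(\mathcal E_t)\ge1-\xi$. We argue on $\mathcal E_t$ and define

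$$x(s,a)\doteq V_t(s)-r(s,a)-\gamma(PV_t)(s,a)+2\lambda.$$

By (6) and Theorem 1(ii), $r+\gamma PV_t\le h_t+\lambda\le q_t+2\lambda$. So $0\le x\le4H$. Let $\mathbb E^{\pi_t}$ refer to a trajectory of the frozen policy $\pi_t$ from $S_t$. Theorem 1(iii) and telescoping give

$$v_*(S_t)-v_{\pi_t}(S_t)\le\lambda+\mathbb E^{\pi_t}\sum_{j\ge0}\gamma^jx(s_j,a_j)\le2\lambda+\mathbb E^{\pi_t}\sum_{j<\tau}x(s_j,a_j).\tag{15}$$

We compare this trajectory with the actual episode. On every continuation and for $j\le\tau$, (5) and (7) give $\|q_{t+j}-q_t\|_\infty\le\lambda\eta$ and $\omega_{t+j}\le2\eta$. By (6), $|\log\pi_{t+j}-\log\pi_t|\le5\eta$. Each path of length $\tau$ therefore has, under the algorithm, at least $1/e$ times its probability under $\pi_t$. Theorem 1(iv) and $v_{t+j}\le V_t+\lambda\eta$ also give

$$x\le q_{t+j}-h_{t+j}+\lambda(L+3).$$

The conditional mean of $\delta_{t+j}$ is $(h_{t+j}-q_{t+j})(S_{t+j},A_{t+j})$. Since $x\ge0$, (15) yields

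$$v_*(S_t)-v_{\pi_t}(S_t)\le2\lambda+e\tau\lambda(L+3)-e\,\mathbb E\Big[\sum_{j<\tau}\delta_{t+j}\,\Big|\,\mathcal F_t\Big].$$

Outside $\mathcal E_t$, the same inequality holds after adding $7H\tau$ to the right side, by (5).

On-policy, the temporal difference errors telescope:

$$\sum_{t<T}\delta_t=\frac1\alpha\sum_{s,a}\big(q_T(s,a)-q_0(s,a)\big)\ge-\frac{2HnK}\alpha.$$

Taking expectations and averaging over the $T/\tau$ episodes gives

$$\mathbb E[v_*(S_k)-v_{\pi_k}(S_k)]\le2\lambda+e\tau\lambda(L+3)+7\tau\lambda+\frac{2eHnK\tau}{\alpha T}=\mathcal O(\varepsilon/\ell),$$

which is at most $\varepsilon$. ∎

## C. Proofs of Section 5

### C.1 Proof of Proposition 4

Write $\tilde q_t,\tilde v_t$ for the soft values of $\pi_t$ at weight $\lambda_t$, and let $\sigma_t\doteq\|q_t-\tilde q_t\|_\infty$. By (4), $\sum_t\beta_t\sigma_t^2<\infty$ almost surely. By state coverage and the conditional Borel–Cantelli lemma, $\sum_t\beta_t\mathbb I\{S_t=s\}=\infty$ almost surely for each $s$. Fix such a sample path. Below, $C$ denotes finite constants.

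We use two facts from Mei et al. (2020, Lemmas 7, 10 and 14). The map $\theta\mapsto\tilde v_{\pi_\theta,\lambda}(s_0)$ has a Lipschitz gradient, uniformly for bounded $\lambda$. Its gradient in $\theta(s,\cdot)$ is a scalar in $[0,H]$ times the direction $u$ of update (2) with the exact critic.

The actual direction $\hat u$ is bounded and satisfies $\|\hat u-u\|_2\le2\sigma_t$, so $\langle u,\hat u\rangle\ge-\sigma_t^2$. Hence

$$\tilde v_{t+1}\ge\tilde v_t-H\beta_t\sigma_t^2-C\beta_t^2-(\lambda_t-\lambda_{t+1})H\log K.$$

The losses are summable and $\tilde v_t$ is bounded. Thus $\tilde v_t\to v_\infty$ and $\tilde q_t\to q_\infty=r+\gamma Pv_\infty$.

Suppose $q_\infty(s,a_0)-v_\infty(s)=3\Delta>0$ for some pair. Let $Z_t\doteq\sum_ae^{\theta_t(s,a)}$. As in Agarwal et al. (2021), we use the conservation of $\sum_a\theta_t(s,a)$, which makes $1/Z_t$ bounded. Since $e^{-\theta_t(s,a)}\pi_t(a|s)=1/Z_t$ and $-\lambda_t\log\pi_t\ge0$, each visit to $s$ satisfies

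$$e^{-\theta_{t+1}(s,a)}\le e^{-\theta_t(s,a)}-\frac{\beta_t}{Z_t}\big(q_t(s,a)-v_t(s)\big)+\frac{C\beta_t^2}{Z_t}.\tag{16}$$

For large $t$, we have $q_t(s,a_0)-v_t(s)\ge2\Delta-2\sigma_t\ge\Delta-\sigma_t^2/\Delta$. Summing (16) for $a_0$ gives $\sum_t\beta_t\mathbb I\{S_t=s\}/Z_t<\infty$.

Summing (16) for each action now shows that all logits at $s$ are bounded below. By conservation they are also bounded above, so $Z_t$ is bounded. This contradicts $\sum_t\beta_t\mathbb I\{S_t=s\}=\infty$.

Therefore $\max_a(r+\gamma Pv_\infty)\le v_\infty$, which implies $v_\infty\ge v_*$. Finally, $v_*\ge v_{\pi_t}\ge\tilde v_t-\lambda_tH\log K$. ∎

### C.2 Proof of Theorem 5

Throughout, $K$ is large and $t\le T\doteq e^{K/8}$. Put $c=K^{-6}$, $\nu=K^{-22}$ and $\zeta=K^{-27}$. The initial state is $s_1$. With probability $\frac12$ the next state is the nominal successor in the table below. Otherwise it is uniform on the three states.

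| State | Action | Reward | Nominal successor |
|---|---|---|---|
| $s_1$ | $1$ | $1$ | $s_2$ |
| $s_1$ | $2$ | $1-\nu$ | $s_3$ |
| $s_1$ | $3,\dots,K$ | $1-\nu-c$ | $s_3$ |
| $s_2$ | $1$ | $1$ | $s_2$ |
| $s_2$ | $2,\dots,K$ | $0$ | $s_2$ |
| $s_3$ | $1$ | $1$ | $s_3$ |
| $s_3$ | $2,\dots,K$ | $1-\zeta$ | $s_3$ |

At $s_1$, action $2$ gains a lead while $s_2$ is being learned. The falling logits of actions $3,\dots,K$ then raise action $2$ faster than action $1$ can recover.

Always taking action $1$ earns reward $1$ at every step. Each state is reached in one step with probability at least $\frac16$. So if $\pi(1|s_1)\le\frac12$ or $\pi(1|s_3)\le\frac12$, the suboptimality is at least $\zeta/24>K^{-28}$ at every state. It suffices to show that one of these holds at each $t\le T$.

We work on the event that every $K$ consecutive steps up to time $T$ contain a visit to $s_1$. It fails with probability at most $T(5/6)^K\le e^{-K/20}$.

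Identical actions keep identical logits. At $s_2$ and $s_3$, let $x$ be the logit of action $1$ minus that of action $2$. Let $\Gamma$ be the reward gap, which is $1$ at $s_2$ and $\zeta$ at $s_3$. A visit changes $x$ by $\beta K\pi(1)\pi(2)(\Gamma-\lambda x)$, and $K\pi(1)\pi(2)\le1$. Since $\beta\lambda\le1$,

$$0\le x_t\le\min\{\Gamma/\lambda,\ \beta\Gamma t\}.\tag{17}$$

If $\lambda\ge\zeta$, then (17) gives $\pi_t(1|s_3)\le e/K$ for all $t$, and we are done.

Assume $\lambda<\zeta$. From now on, $\theta_a$ and $\pi_a$ refer to state $s_1$. Put $g_a\doteq\tilde q_{\pi,\lambda}(s_1,a)-\lambda\theta_a$ and $B_a\doteq g_a-\sum_{a'}\pi_{a'}g_{a'}$, so that a visit changes $\theta_a$ by $\Delta\theta_a=\beta\pi_aB_a$. The soft values lie in $[0,3]$, so $-3\le B_a\le3+\log(1/\pi_a)$. The logits sum to zero, so $\pi_a\le e^{\theta_a}$.

Let $\tilde r(s)$ be the expected reward plus $\lambda$ times the entropy at $s$. The Bellman equations at $s_2$ and $s_3$ give

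$$\tilde q_{\pi,\lambda}(s_1,2)-\tilde q_{\pi,\lambda}(s_1,1)=-\nu+\tfrac13\big(\tilde r(s_3)-\tilde r(s_2)\big).\tag{18}$$

**Case $\beta\ge K^3$.** At time zero, (18) gives $B_1\le-\frac14$. After one step, $\theta_1\le-\beta/(4K)$. While $\theta_1\le-\beta/(8K)$, a step raises it by at most $4\beta\sqrt{\pi_1}\le4\beta e^{-K^2/16}$. Over $T$ steps, this totals less than $\beta/(8K)$. Hence $\pi_1\le\frac12$ throughout.

**Case $\beta<K^3$.** We first bound the logits. A step lowers $\theta_a$ by at most $3\beta\min\{1,e^{\theta_a}\}$. So $\theta_a\ge-K-3\beta-3\beta Te^{-K}\ge-4K^3$, and therefore $\operatorname{osc}(\theta)\le4K^4$.

Let $X\doteq g_2-g_1$ and $Y\doteq g_2-g_3$. By (18) and $\lambda<\zeta$,

$$\big|X-\tfrac13(1-\pi(1|s_2))\big|\le2\nu,\qquad|Y-c|\le\nu.\tag{19}$$

In particular $B_3\ge-2c$, so a step lowers $\theta_3$ by at most $2\beta c\pi_3\le\pi_3/2$. When $\theta_3\le-1$, conservation gives $\max\{\theta_1,\theta_2\}\ge(K-2)/2$, and so $\pi_3\le e^{-(K-2)/2}$. Consequently,

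$$\theta_3\ge-2\qquad\text{for all }t\le T.\tag{20}$$

Put $D\doteq\theta_2-\theta_1$ and $G\doteq(K-2)\pi_3Y>0$. At each visit,

$$B_2=\pi_1X+G,\qquad\Delta\theta_1=\beta\pi_1(B_2-X),$$

$$\Delta D=\beta\big((\pi_2-\pi_1)B_2+\pi_1X\big),\qquad\Delta(\theta_2-\theta_3)=\beta\big((\pi_2-\pi_3)B_2+\pi_3Y\big).\tag{21}$$

We show that action $2$ always has a largest logit, which implies $\pi_1\le\frac12$.

*First phase.* For $t\le t_1\doteq\lfloor1/\beta\rfloor$, (17) and (19) give $X\ge\frac14$. Thus $g_2>g_3>g_1$. By (21), action $2$ keeps a largest logit, $\theta_1$ does not increase, and each visit raises $D$ by at least $\beta e^{-D}/(4K)$.

If $t_1\ge T$, we are done. Otherwise there are at least $(t_1+1)/K\ge1/(\beta K)$ visits to $s_1$ in this phase. It therefore ends with $\theta_1\le0$ and $D\ge D_0\doteq1/(11K^2)$.

*Second phase.* Define

$$\Omega\doteq\theta_1-4\log(1-e^{-D})-K^{-5}D.$$

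We prove by induction that action $2$ has a largest logit, $D\ge D_0$, and $\Omega\le4\log(22K^2)$. All three hold at the end of the first phase.

The hypothesis and $D\le4K^4$ give $e^{\theta_1}=\mathcal O(K^8)$. By (20), $\pi_1/\pi_3=\mathcal O(K^8)$, so $\nu\pi_1=\mathcal O(K^{-9})G$. Since $X\ge-2\nu$, we get $B_2\ge G/2>0$. Also $\pi_2-\pi_1=\pi_2(1-e^{-D})\ge1/(22K^3)$. Hence $\nu\pi_1=\mathcal O(K^{-6})(\pi_2-\pi_1)B_2$, and (21) gives

$$\Delta D\ge\tfrac12\beta(\pi_2-\pi_1)B_2\ge0,\qquad2\beta\nu\pi_1\le K^{-5}\Delta D,\qquad\Delta(\theta_2-\theta_3)\ge0.\tag{22}$$

This preserves the first two properties. If $\Delta\theta_1\le0$, then $\Omega$ does not increase.

Suppose $\Delta\theta_1>0$. Then $X<B_2$, so $B_2\le\pi_1B_2+G$ and hence $B_2\le2G\le4c$. Therefore $\Delta D\le\Delta\theta_2\le4K^{-3}$. As $D\ge D_0$, we have $e^{D+\Delta D}-1\le2(e^D-1)$. Using $\pi_1=(\pi_2-\pi_1)/(e^D-1)$, then (22), and then concavity,

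$$\Delta\theta_1\le\beta\pi_1B_2+2\beta\nu\pi_1\le\frac{2\Delta D}{e^D-1}+K^{-5}\Delta D\le4\,\Delta\log(1-e^{-D})+K^{-5}\Delta D.$$

Again $\Omega$ does not increase, which completes the induction. ∎
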